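# Why Gauss-Newton Training Tolerates the SoftSign: A Sharp Saturation Threshold for Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The undamped Generalised Gauss-Newton (GGN) algorithm has been observed to work well with the SoftSign and poorly with the Sigmoid and tanh, although all three functions saturate. This work determines how much saturation the algorithm tolerates when started from large hidden weights. Suppose that the activation approaches its limits like $|z|^{-p}$. With one hidden layer, the algorithm fits any $T$ distinct samples, at any width of at least $T-1$ and from almost every initial direction, if and only if $p<2$. The SoftSign has $p=1$. With $H$ hidden layers, the algorithm converges if $Hp<2$, whereas for $Hp>2$ its first step explodes on a set of directions of positive measure. With tanh, the iterates can grow as a tower of exponentials while the Jacobian keeps full rank.

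**Index Terms.** Multilayer Perceptrons (MLPs), Gauss-Newton algorithm, exact learning, saturation, activation functions.

## 1 Introduction

The GGN algorithm [1] is a standard second-order method for training MLPs. Shen [2] studied it as an approximate Newton's algorithm for exact learning of finite samples, and compared five activation functions on a network with 20 hidden units and 20 samples. The Sigmoid and tanh often failed. The SoftSign did not, and this was left unexplained. All three functions are bounded and have positive derivatives, so the design principles in [2] do not distinguish them.

Glorot and Bengio [3] pointed out that the SoftSign saturates polynomially rather than exponentially. This alone does not settle the matter. Newton's method for the scalar equation $\sigma(z)=0$ overshoots from a distant start for all three functions, and we show that most polynomial rates are also too fast for GGN. We therefore ask: *how fast may an activation saturate if undamped GGN is to converge from saturated weights?*

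Existing convergence results do not address this regime. The works in [4, 5] prove fast convergence of Gauss-Newton iterations at widths polynomial in the sample size and in the inverse of a kernel eigenvalue. The work in [6] analyses Newton's method in the limit of large width. At finite width, the continuous-time analysis in [7] excludes blow-up when the initial output weights are nearly optimal. For gradient descent, one layer as wide as the sample size suffices [8], but that result uses activations whose derivatives are bounded away from zero.

In this work, we identify the inverse-square rate as the exact threshold for one hidden layer, and show that each further hidden layer adds to the relevant exponent. Below the threshold, we prove convergence of the discrete, undamped algorithm for arbitrary samples and arbitrary fixed initial output weights. The required width depends only on the number of samples. To our knowledge, neither the threshold nor such a guarantee was known. The analysis uses the local theory of minimum-norm Newton steps [9, 10] and their affine invariance [11]. Rescaling weights in order to freeze them is familiar from lazy training [12], although here the output weights grow without bound as the scale increases.

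## 2 Learning with saturated MLPs

We consider MLPs with $H\ge1$ hidden layers of widths $n_1,\dots,n_H$, trainable biases, and one linear output. Put $n:=n_H$ and $\hat v:=(v,1)$. For an input $\phi_0=x\in\mathbb R^{n_0}$, let
$$\phi_l=\sigma(W_l^\top\hat\phi_{l-1}),\qquad F(\mathbf W,x)=a^\top\hat\phi_H .$$
Here $W_l\in\mathbb R^{(n_{l-1}+1)\times n_l}$ and $a\in\mathbb R^{n+1}$. We write $V=(W_1,\dots,W_H)$ for the hidden weights and $\mathbf W=(V,a)$.

Given samples $(x_i,y_i)_{i=1}^T$ with $T\ge2$, let $\Phi(V)\in\mathbb R^{T\times(n+1)}$ have rows $\hat\phi_H^{(i)}$. The residual is $r=\Phi(V)a-y$, and $\mathbf P(\mathbf W)$ denotes its transposed Jacobian. For the squared loss and unit step size, the GGN update in [2] is
$$\mathbf W^{(k+1)}=\mathbf W^{(k)}-\mathbf P(\mathbf P^\top\mathbf P)^{-1}r^{(k)}. \tag{1}$$
It is well defined when $\mathbf P$ has rank $T$. The step is then the solution of $\mathbf P^\top\delta=-r$ of least Euclidean norm. We start from
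$$V^{(0)}=sU,$$
with a fixed direction $U=(U_1,\dots,U_H)$ and a large scale $s$.

**Definition 1 (Tail exponent).** Let $\sigma$ be $C^1$ on $\mathbb R$ and $C^3$ outside a bounded interval. It has *tail exponent* $p>0$ if, for some $c_\sigma>0$,
$$\tau_s(z):=s^p\big(\sigma(sz)-\operatorname{sgn}z\big)\ \longrightarrow\ \tau(z):=-c_\sigma z|z|^{-p-1}\qquad(s\to\infty),$$
together with three derivatives, locally uniformly on $\mathbb R\setminus\{0\}$.

The function $z/(1+|z|^p)^{1/p}$ has tail exponent $p$. For $p=1$ it is the SoftSign. The function $\frac2\pi\arctan$ also has exponent 1.

**Assumption 1.** The inputs are distinct, and every hidden layer has at least $T-1$ units. If $(H-1)p>1$, the last hidden layer has at least $2T-1$ units.

**Remark 1.** The width $T-1$ is the least at which the output layer alone can fit all labels. If $a^{(0)}=0$ and $\Phi$ has full row rank, the first step is an exact linear solve for any activation. The issue is how large $a^{(0)}$ may be. Theorem 1 shows that the answer grows with $s$ below the threshold and shrinks with $s$ above it.

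## 3 Saturation analysis of MLPs

As $s\to\infty$, each sample acquires a *code* in each layer:
$$h_0^{(i)}=x_i,\qquad h_l^{(i)}=\operatorname{sgn}\big(U_l^\top\hat h_{l-1}^{(i)}\big).$$
For almost every $U$, all these signs are non-zero. Fixing them defines a *cell*, which is a product of open convex cones, one for each column of each $U_l$. There are finitely many cells.

On a cell, $\Phi(sU)$ tends to the *sign matrix* $S$ with rows $\hat h_H^{(i)}$. Any part of $y$ outside the range of $S$ must be fitted by the tails of the activation. The following exponent measures how weak the relevant tails are.

**Definition 2 (Effective exponent).** If $y\in\operatorname{range}S$, put $q=0$. Otherwise put
$$q=(H-m+1)p,$$
where $m$ is the first layer in which two samples with different labels share a code, and $m=H$ if there is no such layer.

Thus $q\le Hp$. Equality holds whenever the first layer fails to separate two samples with different labels.

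Update (1) is unchanged when the residual is multiplied by a fixed invertible matrix. We use this freedom to magnify the tails. Subscripts $I$ and $\bar I$ select the rows in a set $I$ and in its complement.

**Proposition 1.** *Let $\sigma$ have tail exponent $p$, let Assumption 1 hold, and fix a cell. There are a set of rows $I$, an invertible matrix $Q$, and $D_s=\operatorname{diag}(s^{q_i})$, with $q_i=0$ on $I$ and $q_i\ge p$ on $\bar I$, such that*
$$A_s(U):=D_sQ\,\Phi(sU)=\begin{bmatrix}S_I+s^{-p}G_{s,I}(U)\\ G_{s,\bar I}(U)\end{bmatrix} \tag{2}$$
*has the following properties.*

1. *$S_I$ has full row rank. Locally uniformly on the cell, $G_s$ converges in $C^2$ to $G=[g(u_1),\dots,g(u_n),0]$, where the $u_j$ are the columns of $U_H$. The map $g$ depends on the lower layers and is positively homogeneous of degree $-p$.*
2. *For almost every choice of the lower layers, the functions $1,g_1,\dots,g_T$ are analytic and linearly independent on the cone of each $u_j$.*
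3. *$q=\max\{q_i:(Qy)_i\ne0\}$, with $\max\emptyset=0$.*

Proofs are given in the appendices.

## 4 Convergence analysis of the GGN algorithm

Put $\bar q=\max\{q,1\}$ and introduce
$$b=s^{-\bar q}a,\qquad Z=V/s,\qquad \eta_s=s^{-\bar q}D_sQy,\qquad \kappa=s^{1-\bar q}.$$
Exact learning becomes $R:=A_s(Z)b-\eta_s=0$, where both $A_s$ and $\eta_s$ have finite limits. With $B_s=\partial_Z(A_s(Z)b)$, the GGN step solves
$$\min\ \|\delta b\|^2+\kappa^2\|\delta Z\|^2\quad\text{subject to}\quad A_s\delta b+B_s\delta Z=-R. \tag{3}$$
Explicitly,
$$\delta b=A_s^\top\zeta,\qquad \delta Z=\kappa^{-2}B_s^\top\zeta,\qquad (A_sA_s^\top+\kappa^{-2}B_sB_s^\top)\zeta=-R. \tag{4}$$
Initially, $\kappa^{-2}B_s=O(\|a^{(0)}\|s^{\bar q-2})$. This quantity decides the behaviour of the algorithm.

**Theorem 1 (Saturation threshold).** *Let $\sigma$ have tail exponent $p$ and let Assumption 1 hold. For every $y$ and almost every $U$, there are constants $C$ and $s_0$ with the following properties.*

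1. *Suppose that $s\ge s_0$ and $\epsilon:=C\|a^{(0)}\|s^{\bar q-2}\le\frac12$. Then the GGN iterates are well defined and converge to an exact fit. For all $k\ge1$,*
$$\|r^{(k)}\|\le s^{\bar q-p}\,\epsilon^{2^{k-1}},\qquad \|V^{(k)}-sU\|\le\epsilon s.$$
2. *Suppose that $q\ge1$ and that $a^{(0)}$ is fixed and has no zero entry. Then $\|V^{(1)}-V^{(0)}\|/s^{q-1}$ has a finite positive limit as $s\to\infty$.*

**Corollary 1.** *Under the same hypotheses, draw $(U,a^{(0)})$ from any distribution with a density.*

1. *If $Hp<2$, the probability that GGN converges to an exact fit tends to one as $s\to\infty$.*
2. *If $Hp>2$, the labels are not all equal, and the density is positive, then with positive probability $\|V^{(1)}\|/\|V^{(0)}\|$ grows like $s^{Hp-2}$.*

Indeed, in the first case $\epsilon\to0$ almost surely. In the second, $q=Hp$ whenever the first-layer biases are large enough to give all samples the same code.

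**Principle 1 (Choice of squashing activation).** For undamped GGN training with $H$ saturated hidden layers, the tail exponent should satisfy $p<2/H$.

**Remark 2.** For the SoftSign with one hidden layer, Theorem 1 gives
$$\|r^{(k)}\|\le\big(C\|a^{(0)}\|/s\big)^{2^{k-1}}.$$
The bound improves as saturation increases. Two SoftSign layers are critical, and convergence is guaranteed for small $a^{(0)}$. Three SoftSign layers lie above the threshold.

## 5 Case studies

Throughout this section there is one hidden layer, and $n\ge T-1$.

### 5.1 The Sigmoid and tanh

For exponential tails, the rank of the sign matrix separates convergence from explosion.

**Proposition 2.** *Let $\sigma$ be the Sigmoid or tanh, and let the inputs be distinct. For almost every $U$, the following hold.*

1. *If $\operatorname{rank}S=T$, the conclusion of Theorem 1(1) holds for every $y$, with $p=\bar q=1$.*
2. *If $\operatorname{rank}S<T$, there are $\gamma>0$ and a proper subspace $\mathcal Y\subset\mathbb R^T$ with the following property. For every $y\notin\mathcal Y$ and every $a^{(0)}$ without zero entries, $\|V^{(1)}\|\ge e^{\gamma s}$ for all large $s$.*

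### 5.2 Divergence above the threshold

An exploding first step does not by itself exclude later convergence. The next two results follow the entire trajectory.

**Proposition 3.** *Let $\sigma$ have tail exponent $p\ge2$. Take one hidden unit, inputs $x_1=\frac12$ and $x_2=-\frac12$, and labels $y_1>y_2$. There is a non-empty open set of pairs $(U,a^{(0)})$ such that, for all large $s$, every iterate is well defined and*
$$\|V^{(k+1)}\|\ge2\|V^{(k)}\|^{p-1},\qquad F(\mathbf W^{(k)},x_1)-F(\mathbf W^{(k)},x_2)\to0 .$$

**Proposition 4.** *Let $\sigma=\tanh$, $3\le T\le n_0+1$, and $n\ge T-1$. There is a non-empty open set of input tuples, with $\hat x_1,\dots,\hat x_T$ linearly independent, on which the following holds whenever $y_1\ne y_2$. For a non-empty open set of pairs $(U,a^{(0)})$ and all large $s$, every iterate is well defined,*
$$F(\mathbf W^{(k)},x_1)-F(\mathbf W^{(k)},x_2)\to0,$$
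*and after $kn$ steps some pre-activation has modulus at least $\exp^{\circ k}(1)$, the $k$-fold iterated exponential.*

For these inputs, $\mathbf P$ has rank $T$ whenever some hidden unit has a non-zero output weight. The rank condition used in [2] to exclude suboptimal local minima therefore holds along the whole divergent trajectory.

Say that $\sigma$ *tolerates saturation* if, for all distinct inputs, all labels, all $n\ge T-1$, almost every $U$, and every $a^{(0)}$, GGN converges to an exact fit for all large $s$. Theorem 1 and Propositions 3 and 4 give the following answer to our question.

**Theorem 2.** *An activation with tail exponent $p$ tolerates saturation if and only if $p<2$. In particular, the SoftSign does and $z/\sqrt{1+z^2}$ does not. Neither does tanh.*

### 5.3 The four regions benchmark

The comparison in [2] uses inputs in $(-4,4)^2$ and $n=T$. Take $U$ and $a^{(0)}$ standard Gaussian. A unit with direction $(u^1,u^2,u^3)$ has constant sign on the square if $|u^3|>4(|u^1|+|u^2|)$. This event has a fixed probability $\pi_0>0$, and two such units force $\operatorname{rank}S<T$.

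By Proposition 2 and Fubini's theorem, for almost every real label vector the first Sigmoid or tanh step grows exponentially in $s$ with probability at least
$$1-(1-\pi_0)^T-T\pi_0(1-\pi_0)^{T-1}.$$
This bound tends to one with $T$. For the SoftSign, with any labels and any $T$, the probability of exact learning tends to one with $s$. This is the separation reported in [2], obtained here in the limit of large scale.

## 6 Conclusion

With one hidden layer, undamped GGN tolerates power-law saturation exactly when it is slower than inverse-square. With $H$ hidden layers, the exponent $Hp$ separates convergence from an exploding first step.

The results concern exact arithmetic and large scale, and we do not bound $s_0$ in terms of the data. Explosion of the first step is proved for general inputs, whereas permanent divergence is proved for the families in Section 5.2. The later dynamics above the threshold remain open for general inputs and for deep networks.

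## Appendix A: Proof of Proposition 1

**Differences between samples.** Samples with equal codes in one layer have equal codes in all later layers. Call $i$ a *leader* at level $l$ if it is the smallest index with code $h_l^{(i)}$. Every sample is a leader at level 0. If $i$ ceases to be a leader, let $m(i)$ be the first level at which this happens, and let $\pi(i)<i$ be the leader sharing its code there. Both $i$ and $\pi(i)$ are leaders at level $m(i)-1$.

All limits below are in $C^2$, locally uniformly on the cell. By induction on $l$, for large $s$,
$$\phi_l^{(i)}=h_l^{(i)}+s^{-p}\tau_s\big(U_l^\top\hat\phi_{l-1}^{(i)}\big)\ \longrightarrow\ h_l^{(i)}. \tag{5}$$

Define functions $f_{l,i}$ and vectors $v_l^{(i)}$ recursively. Put
$$f_{l,i}(u)=\begin{cases}\tau\big(u^\top\hat h_{l-1}^{(i)}\big)&\text{if $i$ is a leader at level } l-1,\\[1mm] \tau'\big(u^\top\hat h_{l-1}^{(i)}\big)\,u^\top\big(v_{l-1}^{(i)},0\big)&\text{otherwise.}\end{cases}$$
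For $l=m(i)$, the entries of $v_l^{(i)}$ are the values of $f_{l,i}-f_{l,\pi(i)}$ at the columns of $U_l$. For $l>m(i)$, they are the values of $f_{l,i}$. Then, for $l\ge m(i)$,
$$s^{(l-m(i)+1)p}\big(\phi_l^{(i)}-\phi_l^{(\pi(i))}\big)\longrightarrow v_l^{(i)}. \tag{6}$$
For $l=m(i)$, this follows from (5). For larger $l$, use induction and
$$\tau_s(z)-\tau_s(z')=(z-z')\int_0^1\tau_s'\big(z'+t(z-z')\big)\,dt.$$
Convergence of three derivatives of $\tau_s$ gives convergence of two derivatives of this expression.

**Independence.** Suppose that the vectors $v_{l-1}^{(i)}$ are linearly independent, which is vacuous for $l=1$. We claim that $1,f_{l,1},\dots,f_{l,T}$ are linearly independent on each cone of layer $l$.

Group a relation $\lambda_0+\sum_i\lambda_if_{l,i}=0$ by the codes $h$ at level $l-1$. It reads
$$\lambda_0+c_\sigma\sum_h|u^\top\hat h|^{-p-1}u^\top\omega_h=0,\qquad \omega_h=-\lambda_{i(h)}\hat h+p\sum_i\lambda_i\big(v_{l-1}^{(i)},0\big).$$
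Here $i(h)$ is the leader with code $h$, and the last sum runs over the other samples with that code.

Choose $u$ in the cone so that the numbers $u^\top\hat h$ are distinct. Add a variable $t$ to its last coordinate, and continue the relation analytically into the upper half-plane. The term of $h$ becomes $(t+u^\top\hat h)^{-p-1}$ times an affine function of $t$. Since $p>0$, it is unbounded near $t=-u^\top\hat h$ unless that affine function vanishes identically. All other terms are bounded there.

Hence $u^\top\omega_h=0$ for almost every $u$ in the cone, so $\omega_h=0$. Its last coordinate gives $\lambda_{i(h)}=0$, and independence of the $v_{l-1}^{(i)}$ gives the remaining coefficients. This proves the claim.

There are at most $T-1\le n_l$ vectors $v_l^{(i)}$, and their entries are values of linearly independent analytic functions. Choosing the columns of $U_l$ one at a time shows that these vectors are independent for almost every $U_l$. The induction therefore reaches layer $H$.

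**Row operations.** Choose a set $I$ of leaders at level $H-1$ whose rows form a basis of the row space of $S$. Define $Q$, $q_i$ and $g_i$ as follows.

- For $i\in I$, keep row $i$. Put $q_i=0$ and $g_i=f_{H,i}$.
- For any other leader, write $S_i=\sum_{k\in I}\lambda_{ik}S_k$ and subtract this combination of rows. Put $q_i=p$ and $g_i=f_{H,i}-\sum_k\lambda_{ik}f_{H,k}$.
- For a non-leader, subtract the original row $\pi(i)$. Put $q_i=(H-m(i)+1)p$ and $g_i=f_{H,i}$.

After reordering, $Q$ is triangular with unit diagonal. Equations (5) and (6) give (2) and property 1. The independence just proved gives property 2.

The edges $\{i,\pi(i)\}$ with $m(i)\le l$ connect each class of equal codes at level $l$. Thus $y$ is constant on these classes exactly when $y_i=y_{\pi(i)}$ on all these edges. Moreover, $(Qy)_{\bar I}=0$ exactly when $y\in\operatorname{range}S$. These two facts give property 3. ∎

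## Appendix B: Proof of Theorem 1

Fix $y$ and a cell. Let $A$ be the limit of $A_s(U)$, with row blocks $S_I$ and $G_{\bar I}$, and let $\eta=\lim\eta_s$. Then $\eta_I=0$, and $\eta\ne0$ exactly when $q\ge1$.

**Generic directions.** Fix lower layers as in Proposition 1(2). Each $g(u_j)$ avoids any given proper affine subspace for almost every $u_j$. We apply this column by column, using Fubini's theorem.

(a) *For almost every $U$, $A$ has full row rank.* Choose $|I|$ columns, including the last, on which $S_I$ is invertible. Add $|\bar I|$ further columns one at a time, which is possible since $n+1\ge T$. A non-zero functional annihilating the columns already chosen has a non-zero $\bar I$ part. It therefore annihilates the next column only for a null set of $u_j$. This produces $T$ independent columns.

Put $\zeta^*=(AA^\top)^{-1}\eta$ and $b^*=A^\top\zeta^*$. If $\eta\ne0$, then $\eta^\top\zeta^*>0$, so $\zeta^*_{\bar I}\ne0$. Let $E=\partial_Z(G(Z)b^*)$ at $Z=U$. Differentiating along $u_j$ and using homogeneity gives
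$$b_j^*g(u_j)\in\operatorname{range}E\qquad(1\le j\le n). \tag{7}$$

(b) *If $\eta\ne0$, then $E_{\bar I}$ has full row rank for almost every $U$.* Almost everywhere, any $|\bar I|$ of the vectors $g_{\bar I}(u_j)$ are independent, and $\eta_{\bar I}$ is not in the span of fewer of them. Since $\eta_{\bar I}=\sum_jb_j^*g_{\bar I}(u_j)$, at least $|\bar I|$ of these coefficients are non-zero. Now use (7).

(c) *If $\eta\ne0$ and $n\ge2T-1$, then $E$ has full row rank for almost every $U$.* Let $j$ be a column not chosen in (a). Let $A_{-j}$ be $A$ without this column, and put $\zeta'=(A_{-j}A_{-j}^\top)^{-1}\eta$. This vector does not depend on $u_j$, and $\zeta'_{\bar I}\ne0$. If $b_j^*=0$, then $\zeta^*=\zeta'$, so $\zeta'$ annihilates column $j$. This is a null event. Hence $b_j^*\ne0$ for at least $n+1-T\ge T$ units. Almost everywhere, any $T$ of the $g(u_j)$ are independent, and (7) applies.

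Fix such a $U$. Constants below do not depend on $s$, $k$ or, in part 1, on $a^{(0)}$.

**The first step.** Put
$$e_0=\|a^{(0)}\|s^{\bar q-2}=\|b^{(0)}\|/\kappa^2.$$
Initially $B_s=O(e_0\kappa^2)$. For $e_0\le1$, equation (4) and (a) give
$$Z^{(1)}=U+O(e_0),\qquad b^{(1)}=b^*+O(e_0)+o(1). \tag{8}$$

After any step, the new residual is
$$R^+=\big(A_s(Z+\delta Z)-A_s(Z)-\mathrm DA_s[\delta Z]\big)b^++\mathrm DA_s[\delta Z]\,\delta b.$$
By (2), the derivatives of the rows in $I$ carry a factor $s^{-p}$. Define $\|R\|_*=s^p\|R_I\|+\|R_{\bar I}\|$. While $Z$ and $Z+\delta Z$ stay near $U$ and $b^+$ stays bounded,
$$\|R^+\|_*\le C_1\|\delta Z\|\big(\|\delta Z\|+\|\delta b\|\big). \tag{9}$$
In particular, $\|R^{(1)}\|_*=O(e_0)$ for small $e_0$.

**Later steps.** We claim that, on a fixed small ball about $(b^*,U)$ and for large $s$,
$$\|\delta b\|+\|\delta Z\|\le C_2\|R\|_*. \tag{10}$$
Since $\kappa\le1$, it suffices to find a feasible point of (3) with $\|\delta b\|=O(\kappa\|R\|_*)$ and $\|\delta Z\|=O(\|R\|_*)$. There are three cases.

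- If $q\le1$, then $\kappa=1$. Take $\delta Z=0$ and use (a).
- If $1<q\le1+p$, then $s^{-p}\le\kappa$. Write $\delta b=s^{-p}\beta$ and multiply the rows in $I$ by $s^p$. At the centre of the ball, the system matrix for $(\beta,\delta Z)$ tends to
$$\begin{bmatrix}S_I&E_I\\0&E_{\bar I}\end{bmatrix},$$
which has full row rank by (b). Right inverses are therefore uniformly bounded on a small ball.
- If $q>1+p$, then $(H-1)p>1$, so $n\ge2T-1$. Take $\delta b=0$, multiply the rows in $I$ by $s^p$, and use (c).

This proves (10). With (9), it gives $\|R^{(k+1)}\|_*\le C_3\|R^{(k)}\|_*^2$ for $k\ge1$. For small $e_0$ and large $s$, (8) places the first iterate well inside the ball. By induction,
$$\|R^{(k)}\|_*\le(C_4e_0)^{2^{k-1}},$$
and the later steps have total length $O(e_0)$. The iterates thus stay in the ball and converge to a root. Since $A_s$ has full row rank there, every update is well defined.

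Finally, $r=s^{\bar q}Q^{-1}D_s^{-1}R$ gives $\|r\|=O(s^{\bar q-p}\|R\|_*)$. Taking $C$ large proves part 1.

**Size of the first step.** Let $q\ge1$ and fix $a^{(0)}$. Initially $B_s=s^{-q}\partial_Z(A_sa^{(0)})$. Hence $\kappa^{-2}B_sB_s^\top=O(s^{-2})$ and $\zeta\to\zeta^*$. By (4),
$$s^{2-q}\delta Z\longrightarrow\nabla_Z\big(\zeta_{\bar I}^{*\top}G_{\bar I}(Z)a^{(0)}\big)\Big|_{Z=U}.$$
The inner product of the limit with the direction $u_j$ of unit $j$ is $-p\,a_j^{(0)}\zeta_{\bar I}^{*\top}g_{\bar I}(u_j)$. This is non-zero for some $j$, because $G_{\bar I}$ has full row rank and $\zeta^*_{\bar I}\ne0$. Since $\delta V=s\,\delta Z$, part 2 follows. ∎

## Appendix C: Proof of Proposition 2

Write $\Phi_s=\Phi(sU)$. Its limit $\Phi_\infty$ has the same range as $S$, and convergence is exponentially fast in $C^2$ near $U$. If $S$ has rank $T$, then $\Phi_s=\Phi_\infty+s^{-1}G_s$ with $G_s\to0$ in $C^2$. The case $\bar q=1$ of Appendix B applies with $\bar I=\emptyset$. This proves part 1.

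For part 2, the functions $\sigma(u^\top\hat x_i)$ are linearly independent. Indeed, for generic $u$ they have disjoint sets of complex poles in the bias variable. Hence $\Phi_1$ has full row rank for almost every $U$.

Put $K_s=\Phi_s\Phi_s^\top$. The entries of $K_s^{-1}$ are quotients of finite sums $\sum_kc_ke^{\lambda_ks}$ with real coefficients and exponents. Taking leading terms, there are $\lambda$ and a non-zero positive semi-definite matrix $\Gamma$ such that
$$K_s^{-1}=e^{\lambda s}\big(\Gamma+o(1)\big),\qquad \tfrac{d}{ds}K_s^{-1}=e^{\lambda s}\big(\lambda\Gamma+o(1)\big). \tag{11}$$

Let $\gamma_0=\min_{i,j}|u_j^\top\hat x_i|>0$. Both $\Phi_s-\Phi_\infty$ and $\partial_Vr$ are $O(e^{-\gamma_0s})$. Since $\Phi_\infty$ has rank below $T$, we have $\lambda\ge2\gamma_0$. The matrix $\Phi_s^\top K_s^{-1}\Phi_s$ is an orthogonal projection and hence bounded, so $\Gamma\Phi_\infty=0$. Set $\mathcal Y=\ker\Gamma$.

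The first step has the form
$$\delta a=\Phi_s^\top\xi,\qquad \delta w_j=a_j^{(0)}\sum_i\xi_i\,\sigma'(su_j^\top\hat x_i)\,\hat x_i,$$
where $w_j$ is column $j$ of $W_1$ and
$$K_s\xi=\rho:=y-\Phi_sa^{(0)}-(\partial_Vr)\,\delta V.$$

Suppose that $\|\delta V\|\le e^{\gamma_0s/2}$ along a sequence $s\to\infty$. Then $\rho\to y-\Phi_\infty a^{(0)}$, and (11) yields
$$\|\delta a\|^2=\rho^\top K_s^{-1}\rho\sim e^{\lambda s}y^\top\Gamma y,\qquad \rho^\top\big(\tfrac d{ds}K_s^{-1}\big)\rho\sim\lambda\|\delta a\|^2.$$
On the other hand,
$$\rho^\top\big(\tfrac d{ds}K_s^{-1}\big)\rho=-\xi^\top\big(\tfrac d{ds}K_s\big)\xi=-2\sum_{j=1}^n\frac{u_j^\top\delta w_j}{a_j^{(0)}}\,\delta a_j.$$
Thus $\|\delta V\|\ge c\|\delta a\|\ge c'e^{\gamma_0s}$, a contradiction. Part 2 follows with $\gamma=\gamma_0/3$. ∎

## Appendix D: Proof of Proposition 3

Write $w\in\mathbb R^2$ for the hidden weight and $a=(\alpha,\beta)$. Put
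$$z_i=w^\top\hat x_i,\qquad m=\|w\|,\qquad \varrho=\alpha/m,\qquad d=\sigma(z_1)-\sigma(z_2).$$
Let $\mathcal K$ consist of the $w$ for which $z_1>z_2$, both have the same sign $\varepsilon$, and the ratio $t$ of the smaller modulus to the larger lies in $[0.3,0.7]$. We show that, for a large constant $N$, one step preserves the conditions
$$w\in\mathcal K,\qquad N\le\alpha\le m^2/N,\qquad |\alpha-\varepsilon\beta|\le\frac m{1+\varrho}. \tag{12}$$
They hold initially if $U$ is interior to $\mathcal K$, $\alpha^{(0)}>N$, and $s$ is large.

Conditions (12) imply $m\ge N$, $N/m\le\varrho\le m/N$, and $m/(1+\varrho)\ge N/2$. Below, $o(1)$ refers to $N\to\infty$. All estimates are uniform under (12), with constants independent of $N$.

**Direction of the gradient.** On $\mathcal K$, we have $0<d\asymp m^{-p}$ and $\|\nabla d\|\asymp m^{-p-1}$. The vectors $\hat x_1,\hat x_2$ have equal norms and cosine $3/5$. Up to a positive factor and an error $o(1)$, their inner products with $\nabla d$ are
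$$-\big(\tfrac35-t^{p+1},\ 1-\tfrac35t^{p+1}\big)\ \text{ if }\varepsilon=1,\qquad \big(1-\tfrac35t^{p+1},\ \tfrac35-t^{p+1}\big)\ \text{ if }\varepsilon=-1.$$
Since $t^{p+1}\le0.343$, the ratio of the moduli lies in $[0.32,0.6]$. Every direction within $o(1)$ of that of $\nabla d$ therefore lies in $\mathcal K$, with sign $-\varepsilon$.

**The step.** In coordinates $(\alpha,\beta,w)$, the gradients of $r_1-r_2$ and $r_2$ are
$$J_1=(d,0,\alpha\nabla d),\qquad J_2=(\varepsilon+\theta,1,\alpha\sigma'(z_2)\hat x_2),$$
where $\theta=\sigma(z_2)-\varepsilon=O(d)$. Put $\nu=\|J_1\|\asymp m^{-p}(1+\varrho)$. Since $p\ge2$,
$$\nu^2=o(d),\qquad J_1^\top J_2=\varepsilon d(1+o(1)),\qquad \|J_2\|^2=2+o(1).$$
Moreover, $\alpha d=o(1)$ and $r_2=O(m^2/N)$.

As $d\le\nu$, the Schur complement $\nu^2-(J_1^\top J_2)^2/\|J_2\|^2$ lies in $[\nu^2/3,\nu^2]$. The step is therefore well defined. Writing it as $\xi J_1+\chi J_2$ and solving the two normal equations gives
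$$0<\xi\asymp\nu^{-2},\qquad \chi=O(m^2/N+\xi d)=o(\xi).$$
Consequently, $\delta w=\alpha\xi\big(\nabla d+o(\|\nabla d\|)\big)$, and
$$\xi d\asymp\frac{m^p}{(1+\varrho)^2},\qquad \|\delta w\|\asymp\varrho\,\xi d\ge cNm^{p-1}.$$
The step dominates $w$. Hence $w^+\in\mathcal K$, $\varepsilon^+=-\varepsilon$, and $m^+\ge c'Nm^{p-1}\ge2m^{p-1}$.

The last condition in (12) gives $|\alpha-\varepsilon\beta|=o(\xi d)$, so
$$\alpha^+-\varepsilon\beta^+=\alpha-\varepsilon\beta+\xi d+\chi\theta=\xi d(1+o(1)).$$
Since $\alpha^+=O(m^p)$, the linearised equation for sample 2 gives
$$\varepsilon\alpha^++\beta^+=y_2-\theta\alpha^+-\alpha\sigma'(z_2)\hat x_2^\top\delta w=O(1).$$
Thus $\alpha^+\asymp\xi d\ge cN^2$. Also,
$$\alpha^+\asymp m^+/\varrho\le m\,m^+/N=O\big((m^+)^2/N^2\big),\qquad |\alpha^+-\varepsilon^+\beta^+|=O(1).$$
For large $N$, all of (12) is preserved.

Finally, $\alpha^+d^+=O\big(m/(m^+)^{p-1}\big)$. For $p>2$ this tends to zero along the trajectory. For $p=2$, the relation $\varrho^+\asymp1/\varrho$ shows that $\max\{\varrho,1/\varrho\}$ grows by at most a fixed factor per step, while $m$ grows by at least the factor $c'N$. For large $N$, it follows that $\alpha d\asymp\varrho/m\to0$. Since $F(\mathbf W,x_1)-F(\mathbf W,x_2)=\alpha d$, the proof is complete. ∎

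## Appendix E: Proof of Proposition 4

**The inputs.** Let $\ell$ be the vector of least norm with $\ell^\top\hat x_2=1$ and $\ell^\top\hat x_i=0$ for $i\ge3$. Denote its last coordinate by $\ell_0$. We require that the $\hat x_i$ be independent and that
$$\ell^\top\hat x_1>1,\qquad \ell_0<0. \tag{13}$$
These conditions are open. To satisfy them, put $\bar e=e_1+\dots+e_{T-2}$ and take
$$x_1=3\bar e+e_{T-1},\qquad x_2=2\bar e,\qquad x_i=e_{i-2}\quad(i\ge3).$$
Then $\ell=(\bar e,-1)/(2T-5)$ and $\ell^\top\hat x_1=(3T-7)/(2T-5)>1$.

**The induction.** For a unit with pre-activations $z_i$ and $\varepsilon=\operatorname{sgn}z_1$, define its *margin* and *size* by
$$\mu=\min_{i\ge3}\min\{\varepsilon(z_1-z_2),\ \varepsilon(z_2-z_i),\ \varepsilon z_i\},\qquad M=|z_1|.$$
A positive margin means that the unit has one sign on all samples. Choose $U$ so that the first margin is positive and each later margin exceeds 40 times the preceding size. By independence of the inputs, this defines a non-empty open cone. Choose all entries of $a^{(0)}$ larger in modulus than a constant $\alpha_0\ge1$, fixed below.

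We show that the units are updated in cyclic order. Call unit $1+(k\bmod n)$ *active* at step $k\ge0$. Let $(\mu_k,M_k)$ be its margin and size, recorded initially if $k<n$ and just after step $k-n$ otherwise. Put $M_{-1}=\mu_0/40$. Before step $k$, we assume that:

1. $\mu_{t+1}\ge40M_t$ for $-1\le t\le k+n-2$;
2. $\|a\|$ and $M_{k+n-1}$ are at most $e^{3M_{k-1}}$, and all entries of $a$ have modulus at least $\alpha_0$;
3. each earlier step changed the pre-activations of inactive units by at most one.

These statements hold at $k=0$ for large $s$. Write $\mu=\mu_k$ and $M=M_k$. Statements 1 and 2 give
$$\|a\|\le e^{\mu/10},\qquad M\le M_{k+n-1}\le e^{\mu/10}.$$
By statement 3, current pre-activations differ from their recorded values by at most $n$. The constants below are independent of $k$ and $s$, and $\mu\ge\mu_0$ is large.

**The linear system.** Let $j$ be the active unit, with sign $\varepsilon$ and output weight $\alpha$. For this unit,
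$$\sigma_i':=\tanh'(z_i)\asymp e^{-2|z_i|},\qquad \tanh z_i=\varepsilon-\varepsilon\sigma_i'\big(\tfrac12+O(e^{-2\mu})\big).$$
Let $\varsigma\in\{\pm1\}^{n+1}$ list the signs of all units, followed by 1.

In $\mathbf P^\top\delta=-r$, subtract row 1 from each row $i\ge2$ and divide the result by $\alpha\sigma'_i$. Let $\Lambda$ be the right-hand side of the new second row. Differences between network outputs are $O(\|a\|e^{-2\mu})$, and $y_1\ne y_2$. Hence
$$|\Lambda|\asymp e^{2|z_2|}/|\alpha|,\qquad e^{3\mu}\le|\Lambda|\le Ce^{2M}.$$
All other right-hand sides are $O(|\Lambda|e^{-\mu})$. Up to errors $O(e^{-\mu})$ in its coefficients and right-hand side, the system for $\delta/\Lambda$ is
$$\varsigma^\top\dot a=0,\qquad \hat x_i^\top\dot w_j-\frac{\varepsilon}{2\alpha}\dot a_j=\mathbf 1_{\{i=2\}}\quad(i\ge2). \tag{14}$$

For $|\alpha|\ge1$, this system has full row rank and a uniformly bounded pseudo-inverse. The GGN step is therefore well defined, and $\delta/\Lambda$ is within $O(e^{-\mu})$ of the least-norm solution of (14).

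In the transformed system, the columns for the hidden weights of inactive units are $O(\|a\|e^{-80M+2M})=O(e^{-77M})$. The Lagrange multipliers are $O(|\Lambda|)$. These weights thus move by $O(e^{-75M})$, which preserves statement 3.

**The active unit.** The least-norm solution of (14) has $\dot w_j=\sum_{i\ge2}\zeta_i\hat x_i$. Its last coordinate is $\beta=\sum_{i\ge2}\zeta_i$. The constraints give
$$\dot a=-\frac{\varepsilon\beta}{2\alpha}\Big(e_j-\frac{\varepsilon\varsigma}{n+1}\Big),\qquad \hat x_i^\top\dot w_j=\mathbf 1_{\{i=2\}}-\frac{n\beta}{4(n+1)\alpha^2}\quad(i\ge2).$$
It follows that $\dot w_j=\ell+O(\alpha^{-2})$ and $\beta=\ell_0+O(\alpha^{-2})$.

By (13), we can fix $\alpha_0$ so large that $\dot w_j$ has margin at least $c\alpha^{-2}$ and every entry of $\dot a$ has modulus at least $c/|\alpha|$. The errors $O(e^{-\mu})$ are negligible in comparison, since $\alpha^2\le e^{\mu/5}$. So are the old pre-activations and output weights after division by $\Lambda$. Therefore
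$$\mu_{k+n}\ge c'|\Lambda|/\alpha^2\ge e^{\mu_k}\ge40M_{k+n-1},\qquad \max\{M_{k+n},\|a^+\|\}\le e^{3M_k},$$
and all entries of $a^+$ exceed $\alpha_0$ in modulus. This preserves statements 1 and 2.

The inequality $\mu_{k+n}\ge e^{\mu_k}$ gives the tower bound. Differences between network outputs are $O(e^{-\mu_k})$ and tend to zero. ∎
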